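# Lower Bounds for Minimum-Cost Covers of Very Weakly Two-Supermodular Functions and Pliable Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In a set-pair covering problem we are given an undirected graph on $n$ vertices with edge costs, and must choose a cheapest edge set with at least $f(S,S')$ edges between any two disjoint vertex sets $S$ and $S'$. Fleischer, Jain, and Williamson showed that iterative rounding has ratio 2 when $f$ is weakly two-supermodular. To obtain the same ratio for $\{0,1,2\}$-vertex connectivity, they introduced the larger class of *very weakly two-supermodular* functions.

We show that no constant ratio extends to this class unless P = NP. For its symmetric 0-1 functions, the worst-case integrality gap of the linear programming relaxation is $\Theta(\log n)$. Covering such functions is NP-hard to approximate within any constant. It has no $\log^{1-\epsilon} n$-approximation algorithm unless NP has quasi-polynomial-time algorithms. These lower bounds hold with unit costs for explicitly given *pliable* set families. Thus the extra hypothesis used in the known constant-factor algorithms for pliable families cannot be dropped. If polynomially large requirements and parallel edges are allowed, the gap is $\Omega(n/\log n)$, whereas it is $O(n)$ for completely arbitrary integer requirements.

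## 1 Introduction

Many network design problems have the following form: given an undirected graph with edge costs and a requirement $f(S,S')$ for each pair of disjoint vertex sets, find a cheapest subgraph with at least $f(S,S')$ edges between $S$ and $S'$. Algorithms for these problems usually rely on *uncrossing*. Two set pairs divide the vertices into four corners, and one replaces the two pairs by corners whose total requirement is at least as large.

For edge and element connectivity, two *opposite* corners always suffice. Fleischer, Jain, and Williamson [8] call such functions weakly two-supermodular, and give a 2-approximation algorithm for all of them, assuming a separation oracle. For vertex connectivity with requirements in $\{0,1,2\}$, opposite corners do not suffice. They therefore define very weakly two-supermodular functions, for which one may also use two *adjacent* corners or a single corner.

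They prove the ratio 2 for the $\{0,1,2\}$ function, but the proof uses further facts about that particular function. This leaves the question of whether their theorem extends to the whole class, perhaps with a larger constant. We answer this question.

The question has a second source. A set family is *pliable* if, for any two members $A$ and $B$, at least two of $A\cap B$, $A\cup B$, $A-B$, $B-A$ are members. Bansal, Cheriyan, Grout, and Ibrahimpur [3] introduced these families for capacitated and flexible network design. Symmetric pliable families are exactly the 0-1, one-set case of the definition in [8].

Throughout, a $\rho$-approximation algorithm is a deterministic polynomial-time algorithm whose solution costs at most $\rho$ times the optimum.

### 1.1 Related Work

Williamson, Goemans, Mihail, and Vazirani [19] gave a primal-dual 2-approximation algorithm for uncrossable families. Jain [12] obtained the ratio 2 for weakly supermodular functions by iterative rounding, and [8] extended his theorem to set pairs.

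Bansal et al. [3] proved that the primal-dual algorithm has ratio 16 for pliable families satisfying an additional hypothesis, called property $(\gamma)$. The constant was later reduced [2, 16, 17]. They also showed that without $(\gamma)$ this particular algorithm can have ratio $\Omega(\sqrt n)$. Their example does not limit other algorithms. We know of no earlier superconstant lower bound on the integrality gap or the approximability of covering pliable families.

Our instances resemble those of the priority Steiner tree problem. That problem has an $O(\log n)$-approximation algorithm [5]. Chuzhoy, Gupta, Naor, and Sinha [6] proved it $\Omega(\log\log n)$-hard unless $\mathrm{NP}\subseteq \mathrm{DTIME}(n^{O(\log\log\log n)})$. Recently, Gholami and Hajiaghayi [9] proved a logarithmic integrality gap for the related buy-at-bulk problem.

### 1.2 Our Contribution

We identify a simple source of pliable families. Take a laminar family of vertex sets, and in each set mark some vertices that lie in no smaller set. Require that each set have a marked vertex connected to its outside. The cuts expressing this requirement form a pliable family. All our lower bounds for 0-1 functions use families of this kind.

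First, we show that the integrality gap can be $(\frac12-o(1))\log n$, even on a path with unit costs. The instance adapts the blocks of cells used in [9]. To show that the order of growth is right, we include an upper bound of $2H_n$ for symmetric 0-1 functions, where $H_n=1+\frac12+\dots+\frac1n$. That proof combines familiar tools: greedy merging [14], cores and halos [7], and local ratio [4].

Our main result is that nearly the same lower bound applies to every polynomial-time algorithm. A single deterministic reduction rules out:

- every constant ratio, unless P = NP;
- the ratio $\log^{1-\epsilon}n$, unless NP has quasi-polynomial-time algorithms;
- the ratio $c\log n/(\log\log n)^3$ for some $c>0$, under the Exponential Time Hypothesis.

The reduction encodes labelings as paths, as in [13], and colors the edges by a set system in the style of Lund and Yannakakis [15]. It then substitutes the resulting graph into itself. Recursive composition governed by a critical branching process is an idea of Halperin and Krauthgamer [10]. Here we place requirements at every depth of the recursion. We also replace the random construction by a deterministic one, which we analyze through the lifetime of a martingale. The same hardness bounds follow for priority Steiner tree.

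Finally, we show that for polynomially large requirements on multigraphs, very weak two-supermodularity improves the worst-case gap by at most a logarithmic factor over having no hypothesis at all. None of these results affects the theorems of [8].

The paper is organized as follows. Section 2 gives notation and the results we quote. Section 3 states the main theorems and describes our pliable families. Section 4 determines the integrality gap, and Section 5 proves the hardness theorem. Section 6 treats larger requirements. Section 7 gives basic solutions with small entries and the consequence for priority Steiner tree.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $n=|V|$ and costs $c\ge 0$. We write $\log$ for the logarithm to base 2.

A *set pair* is an ordered pair $P=(P_1,P_2)$ of disjoint subsets of $V$, and its *reverse* is $\bar P=(P_2,P_1)$. An edge *covers* $P$ if it has one end in $P_1$ and the other in $P_2$. Let $\delta_F(P)$ be the set of edges of $F$ that cover $P$, and let $\delta=\delta_E$. For an integer-valued function $f$ on set pairs, consider the linear program

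$$\min\Big\{\,c\cdot x \;:\; x(\delta(P))\ge f(P)\ \text{ for all } P,\quad 0\le x\le 1\Big\}. \tag{LP}$$

We always assume that it is feasible. Its integral solutions are the *covers* of $f$. The *integrality gap* is the minimum cost of a cover divided by the optimum of (LP).

The function $f$ is *symmetric* if $f(P)=f(\bar P)$ for all $P$. We identify a set $S$ with the pair $(S,V-S)$, and call $f$ a *one-set* function if it vanishes on all other pairs.

Write $P\le Q$ if $P_1\subseteq Q_1$ and $P_2\supseteq Q_2$. The meet and join in this order are

$$P\wedge Q=(P_1\cap Q_1,\;P_2\cup Q_2),\qquad P\vee Q=(P_1\cup Q_1,\;P_2\cap Q_2).$$

The four *corners* of $P$ and $Q$ are

$$P\wedge Q,\qquad \bar P\wedge\bar Q,\qquad P\wedge\bar Q,\qquad \bar P\wedge Q .$$

The first two are *opposite*, as are the last two. Note that $P\vee Q$ is the reverse of $\bar P\wedge \bar Q$. An edge that covers a corner covers $P$ or $Q$. Moreover, by [8, Lemma 3.7],

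$$|\delta_F(P\wedge Q)|+|\delta_F(P\vee Q)|\le|\delta_F(P)|+|\delta_F(Q)|. \tag{1}$$

A symmetric $f$ is *weakly two-supermodular* if $f(P)+f(Q)$ is always at most the sum of $f$ over some two opposite corners.

**Theorem 2.1 (Fleischer, Jain, and Williamson [8]).** *If $f$ is weakly two-supermodular, every nonzero basic solution of (LP) has an entry of value at least $1/2$. Given separation oracles for (LP) and its residual programs, one can find in polynomial time a cover of cost at most twice the optimum of (LP).*

A *label cover* instance consists of a bipartite graph $(A\cup B,R)$ without isolated vertices, label sets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_\kappa:\Sigma_A\to\Sigma_B$ for each $\kappa\in R$. A labeling $\sigma$ *satisfies* the constraint $\kappa=(u,v)$ if $\pi_\kappa(\sigma(u))=\sigma(v)$.

**Theorem 2.2 (Arora et al. [1], Raz [18]).** *Given a 3SAT formula of size $N$ and $0<\eta\le 1/2$, one can construct a label cover instance in time $N^{O(\log(1/\eta))}$ with the following properties. If the formula is satisfiable, some labeling satisfies every constraint. Otherwise, no labeling satisfies more than an $\eta$ fraction of the constraints.*

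The Exponential Time Hypothesis (ETH) implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$ [11].

## 3 Very Weak Two-Supermodularity

### 3.1 Definitions

A symmetric function $f$ is *very weakly two-supermodular* if, whenever $f(P)>0$ and $f(Q)>0$, the sum $f(P)+f(Q)$ is at most the sum of $f$ over some one or two of the four corners.

This is the general definition of [8, Section 5.1], written for symmetric functions. We take the permutations allowed there to include exchanging the two pairs, as is done in the proof of their Lemma 5.1. For the $\{0,1,2\}$ function, [8] verifies a narrower form, their (8)–(11), which restricts the adjacent corners that may be used. Our results concern the general definition.

A family $\mathcal F$ of set pairs has the *corner property* if it is closed under reversal and, for any two members, at least two of the four corners are members. These families are exactly the supports of symmetric 0-1 very weakly two-supermodular functions. In the one-set case they are the pliable families closed under complementation.

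For $J\subseteq E$, the *residual family* $\mathcal F^J$ consists of the members that no edge of $J$ covers. Corners of uncovered pairs are uncovered, so $\mathcal F^J$ also has the corner property. Thus the 0-1 class is closed under fixing edges, as iterative rounding requires.

### 3.2 Main Theorems

**Theorem 3.1.** *For every symmetric 0-1 very weakly two-supermodular function, the integrality gap of (LP) is at most $2H_n$. For infinitely many $n$, there is a symmetric pliable family on an $n$-vertex path with unit costs whose gap is at least $(\frac12-o(1))\log n$.*

In the next theorem the family is given explicitly, by a nested system as defined in Section 3.3.

**Theorem 3.2.** *Consider the problem of covering the pliable family of a nested system, with unit costs.*

1. *Unless P = NP, it has no constant-factor approximation algorithm.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, it has no $\log^{1-\epsilon}n$-approximation algorithm for any fixed $\epsilon>0$.*
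3. *There is a constant $c_0>0$ such that, under ETH, it has no approximation algorithm with ratio $c_0\log n/(\log\log n)^3$ for all large $n$.*

**Theorem 3.3.** *Consider symmetric one-set very weakly two-supermodular functions with polynomially bounded nonnegative integer values, on graphs with parallel edges. The integrality gap can be $\Omega(n/\log n)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, there is no $2^{\log^{1-\epsilon}n}$-approximation algorithm for any fixed $\epsilon>0$. Both statements hold for functions with polynomial-time separation oracles.*

### 3.3 Nested Systems

A *nested system* is a list of pairs $(X_g,U_g)$ with $\emptyset\ne X_g\subseteq U_g\subsetneq V$ such that, for any two distinct indices $g$ and $g'$,

$$U_g\cap U_{g'}=\emptyset,\qquad\text{or}\qquad U_{g'}\subseteq U_g-X_g,\qquad\text{or}\qquad U_{g}\subseteq U_{g'}-X_{g'} .$$

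Its *family* consists of all sets $S$ with $X_g\subseteq S\subseteq U_g$ for some $g$, together with their complements.

**Lemma 3.4.** *The family of a nested system is pliable. An edge set $J$ covers it if and only if, for every $g$, $J$ contains a path from $X_g$ to $V-U_g$.*

**Proof:** Complementing a set only permutes the corners. So it suffices to consider $X_g\subseteq S\subseteq U_g$ and $X_{g'}\subseteq T\subseteq U_{g'}$.

- If $g=g'$, then $S\cap T$ and $S\cup T$ are members.
- If $U_g\cap U_{g'}=\emptyset$, then $S-T=S$ and $T-S=T$ are members.
- If $U_{g'}\subseteq U_g-X_g$, then $S-T$ and $S\cup T$ both lie between $X_g$ and $U_g$. The remaining case is symmetric.

A path from $X_g$ to $V-U_g$ leaves every set between $X_g$ and $U_g$. If $J$ has no such path, the vertices reachable from $X_g$ in $J$ form an uncovered member. ■

The usual oracles are available for these families. Separation, for (LP) and for its residual programs, takes one minimum cut computation for each $g$. The minimal members of $\mathcal F^J$ can also be listed, since each is the set reachable in $J$ from some $X_g$ or from some $V-U_g$.

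### 3.4 Cells and Groups

We build nested systems by edge substitution. Let $H$ be a connected graph with three distinct vertices $s$, $t$, and $m$. Let $G_0$ be a single edge. Obtain $G_{j+1}$ from $G_j$ by replacing each edge with a new copy of $H$, identifying $s$ and $t$ with the ends of the edge. Fix $L$ and let $G=G_L$.

A *cell of depth $j$* is the subgraph of $G$ that grows from one edge of $G_j$. The ends of that edge are the *poles* of the cell, and its other vertices form its *interior*. The interiors of the cells of depth $j$ partition $V-V(G_j)$. Cells of depth $L$ are single edges.

A cell of depth $j<L$ has one *child* of depth $j+1$ for each edge of $H$. Its *center* is the copy of $m$ created when its edge was replaced. The center lies in the interior of the cell and in $V(G_{j+1})$.

A *group* is a nonempty set of cells of one depth less than $L$. A collection of pairwise disjoint groups is *consistent* if, whenever $g'$ is deeper than $g$, either every cell of $g'$ lies in a cell of $g$ or none does. Let $X_g$ be the set of centers of the cells of $g$, and let $U_g$ be the union of their interiors.

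**Lemma 3.5.** *A consistent collection of groups defines a nested system. An edge set $J$ covers its family if and only if every group has a cell within which $J$ connects the center to a pole.*

**Proof:** Distinct groups of equal depth have disjoint sets $U_g$. Suppose that $g$ has depth $i$ and $g'$ has depth $j>i$. By consistency, $U_{g'}$ is disjoint from $U_g$ or contained in it. It also avoids $X_g$, because $X_g\subseteq V(G_{i+1})\subseteq V(G_j)$.

For the second claim, apply Lemma 3.4. A path can leave the interior of a cell only through a pole, and the poles of the cells of $g$ lie outside $U_g$. ■

## 4 Proof of Theorem 3.1

### 4.1 The Lower Bound

Fix $M\ge2$. Let $q=2^r$ be the least power of two with $q\ge M^2$, and let $L=M+r-1$. Take $H$ to be the path $s,m,t$. Then $G$ is a path with $2^L$ edges, and the cells are its dyadic subpaths. Write $|K|$ for the number of edges of a cell $K$.

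For every cell $K$ of depth $i<M$, form a group from the $q/2$ cells of depth $i+r-1$ inside $K$. These groups are consistent.

If $X_g\subseteq S\subseteq U_g$, then $\delta(S)$ contains an edge in each half of each cell of $g$. Thus $x\equiv1/q$ is feasible, and the optimum of (LP) is at most $2^L/q$.

Now let $J$ be a cover, and call a cell *full* if all its edges are in $J$. The maximal full cells partition $J$. By Lemma 3.5, each cell $K$ of depth less than $M$ contains a full cell with $|K|/q$ edges. Charge $|K|$ to the maximal full cell $I$ containing that cell. Then $|K|\le q|I|$, and one of $K$ and $I$ contains the other.

Fix $I$. The cells that properly contain $I$ charge it at most $(2+4+\dots+q)|I|<2q|I|$. The cells contained in $I$ charge it at most $|I|$ for each of the $M$ depths. The total charge is $M2^L$, so $M2^L\le(2q+M)|J|$. The gap is therefore at least

$$\frac{Mq}{2q+M}\;\ge\;\frac{M}{2+1/M}\;\ge\;\frac M2-\frac14 .$$

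Since $n=2^L+1$ and $L\le M+2\log M$, this is $(\frac12-o(1))\log n$. Adding isolated vertices gives a gap of $\Omega(\log n)$ for every large $n$.

### 4.2 The Upper Bound

Let $\mathcal F$ be a nonempty family with the corner property. Since (LP) is feasible, both sets of every member are nonempty. A *core* is a minimal member of $\mathcal F$, and $\nu(\mathcal F)$ denotes the number of cores. The *halo* of a core $C$ consists of the members that lie above $C$ and above no other core. Distinct halos are disjoint. A member of $\mathcal F$ that lies below a member of a halo belongs to that halo.

**Lemma 4.1.** *If $C$ and $D$ are distinct cores, then $D_1\subseteq C_2$. In particular, $\nu(\mathcal F)\le n$.*

**Proof:** By minimality, $C\wedge D\notin\mathcal F$. So $C\wedge\bar D$ or $\bar C\wedge D$ is a member, and minimality gives $C\le\bar D$ or $D\le\bar C$. Each of these says that $C_1\subseteq D_2$ and $D_1\subseteq C_2$. ■

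Every core of $\mathcal F^J$ lies above a core of $\mathcal F$. By Lemma 4.1 applied to $\mathcal F^J$, no two of them lie above the same one. Thus $\nu(\mathcal F^J)\le\nu(\mathcal F)$, and in the case of equality every halo contains exactly one core of $\mathcal F^J$. Conversely, equality holds if every halo has an uncovered member.

Call $J$ *reducing* if $\nu(\mathcal F^J)<\nu(\mathcal F)$. By the above, $J$ is reducing if and only if it covers all members of some halo. Let $w(e)$ be the number of cores of $\mathcal F$ covered by $e$.

**Lemma 4.2.** *Every inclusion-minimal reducing set $J$ has $w(J)\le2$.*

**Proof:** Let $J$ cover the halo of $C$. For $e\in J$, the set $J-e$ is not reducing, so this halo contains a unique core $W^e$ of $\mathcal F^{J-e}$. The only edge of $J$ covering $W^e$ is $e$. Every member of the halo left uncovered by $J-e$ lies above $W^e$. The halo of any other core $D$ also contains a core of $\mathcal F^{J-e}$, so Lemma 4.1 gives

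$$D_1\subseteq W^e_2\qquad\text{for all } e\in J \text{ and all cores } D\ne C. \tag{2}$$

We claim that any two of these pairs, $W=W^e$ and $W'=W^{e'}$, are comparable. If $W\wedge\overline{W'}$ were a member, it would be in the halo of $C$, and $C_1$ would lie in both $W'_1$ and $W'_2$. So it is not a member, and by symmetry neither is $\overline W\wedge W'$. Hence $W\wedge W'$ and $W\vee W'$ are members. Both are in the halo of $C$, the second by (2). Thus $J$ covers both, and by (1) it covers each exactly once.

The edge covering $W\wedge W'$ is $e$ or $e'$; say it is $e$. Then $J-e$ leaves $W\wedge W'$ uncovered, so $W\le W\wedge W'\le W'$. This proves the claim.

Now let $e\neq e'$ be edges of $J$ with $W^e\le W^{e'}$.

- The edge $e'$ does not cover $C$. Otherwise it would have one end in $C_1\subseteq W^e_1$ and the other in $W^{e'}_2\subseteq W^e_2$, and would cover $W^e$.
- The edge $e$ covers no core $D\ne C$. Otherwise, by (2), it would have one end in $D_1\subseteq W^{e'}_2$ and the other in $W^e_1\subseteq W^{e'}_1$, and would cover $W^{e'}$.

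So at most one edge of $J$ covers $C$, and at most one edge $e$ of $J$ covers other cores. That edge has an end in $W^e_1$. By (2) and Lemma 4.1, it covers at most one core other than $C$. ■

**Lemma 4.3.** *Let $x$ be feasible for (LP) and let $\nu=\nu(\mathcal F)$. For any costs $c\ge 0$, there is a reducing set $J$ with $c(J)\le 2\,c\cdot x/\nu$.*

**Proof:** We use induction on $|\mathcal F|$. Let $\theta$ be the minimum of $c(e)/w(e)$ over edges with $w(e)>0$, attained at $e_0$. Put $c'=c-\theta w\ge0$.

If $\{e_0\}$ is reducing, let $J_0=\{e_0\}$. Otherwise $\mathcal F^{\{e_0\}}$ is a smaller family with $\nu$ cores. In that case, apply induction to it with costs $c'$, and add $e_0$ to obtain $J_0$. In both cases $J_0$ is reducing and $c'(J_0)\le2\,c'\cdot x/\nu$.

Let $J\subseteq J_0$ be a minimal reducing set. Since $w\cdot x\ge\nu$, Lemma 4.2 gives

$$c(J)=c'(J)+\theta w(J)\le \frac{2\,c'\cdot x}{\nu}+2\theta\le\frac{2\,c\cdot x}{\nu}. \qquad ■$$

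Applying Lemma 4.3 repeatedly to the residual family gives a cover of cost at most $2H_n\,c\cdot x$. This completes the proof of Theorem 3.1. ■

The construction takes polynomial time whenever the cores of residual families can be listed. In particular, the problem in Theorem 3.2 has a $2H_n$-approximation algorithm.

## 5 Proof of Theorem 3.2

Fix a 3SAT formula of size $N$ and an integer $L\ge2$. We construct a graph $H$ with colored edges, and group the cells of $G_L$ by their sequences of colors. If the formula is satisfiable, one path through $G_L$ serves every group at all $L$ depths. If it is not, then colors repeat so often that a path does the work of only $O(\log L)$ depths.

### 5.1 The Colored Graph

Apply Theorem 2.2 with $\eta=1/(2L)$. Let $Y=\mathbb F_2^d$, where $d\ge2$ is least with $2^d>|\Sigma_B|$. Identify the labels in $\Sigma_B$ with distinct nonzero vectors of $Y$, and put $\chi_b(y)=(-1)^{b\cdot y}$. For uniform $y\in Y$, these functions have mean zero and are orthonormal.

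Let $\Omega=R\times Y$. For $u\in A$, $a\in\Sigma_A$, $v\in B$, and $b\in\Sigma_B$, define

$$\Omega(u,a)=\{(\kappa,y):u\in\kappa,\ \chi_{\pi_\kappa(a)}(y)=1\},\qquad \Omega(v,b)=\{(\kappa,y):v\in\kappa,\ \chi_b(y)=-1\}.$$

For each vertex $v\in A\cup B$, form a *bundle* of internally disjoint paths with common ends, one path for each label $a$ of $v$. The path for $a$ has one edge for each element of $\Omega(v,a)$, colored by that element. It therefore has $\deg(v)|Y|/2$ edges.

Join the bundles in series to form a graph $\Gamma$. The end-to-end paths of $\Gamma$ correspond to labelings. Each has exactly $|\Omega|$ edges and uses each color at most twice. Every color $(\kappa,y)$, with $\kappa=(u,v)$, occurs in $\Gamma$, since for any $a$ it lies in exactly one of $\Omega(u,a)$ and $\Omega(v,\pi_\kappa(a))$.

Let $H$ consist of two copies of $\Gamma$ in series, one from $s$ to $m$ and one from $m$ to $t$. Give the copies disjoint sets of colors, so that the color set is $\Lambda=\{1,2\}\times\Omega$. Put $\lambda=|\Lambda|$.

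**Lemma 5.1.** *If the formula is satisfiable, some $s$–$t$ path of $H$ uses every color exactly once. If it is not, take any $k$ such paths, not necessarily distinct, with $1\le k\le L$. Let $Z$ be the total number of times they use a uniformly random color. Then*

$$0\le Z\le2k,\qquad \mathbb E Z=k,\qquad \mathbb E(Z-k)^2\ge k/4 .$$

*Here "such paths" means arbitrary $s$–$t$ paths of $H$.*

**Proof:** For the first claim, use a labeling that satisfies every constraint in both copies of $\Gamma$.

For the second, the bound $Z\le 2k$ was noted above. Condition on the copy of $\Gamma$ to which the color belongs, and let $\sigma_1,\dots,\sigma_k$ be the labelings that the paths use there. For a constraint $\kappa=(u,v)$, let $\alpha_b$ count the indices $i$ with $\pi_\kappa(\sigma_i(u))=b$, and let $\beta_b$ count those with $\sigma_i(v)=b$. At the color $(\kappa,y)$ we have

$$Z=k+\tfrac12\sum_b(\alpha_b-\beta_b)\chi_b(y).$$

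So the mean over $y$ is $k$, and

$$\mathbb E_y(Z-k)^2=\tfrac14\sum_b(\alpha_b-\beta_b)^2\ \ge\ \tfrac k2-\tfrac12\sum_b\alpha_b\beta_b .$$

The last sum counts the pairs $(i,j)$ for which $\kappa$ is satisfied by using $\sigma_i$ on $A$ and $\sigma_j$ on $B$. Its average over $\kappa$ is at most $k^2\eta\le k/2$. ■

### 5.2 The Instance

Let $G=G_L$, with unit costs. The cell of depth 0 has the empty *address*. The address of a child is the address of its parent followed by the color of the corresponding edge of $H$.

For each $j<L$ and each string in $\Lambda^j$, form the group of all cells with that address. Every color occurs in $H$, so these groups are nonempty. They are consistent, because the address of a cell determines the addresses of its ancestors. The instance can be built in time $N^{O(L\log L)}$, and

$$\log n=O(L\log L\,\log N). \tag{3}$$

A *tree* rooted at a cell $K$ of depth $i$ is a set of cells obtained as follows. Start with $K$. For each chosen cell of depth less than $L$, pick an $s$–$t$ path of $H$ and choose the $\lambda$ children along it. Different cells may use different paths. The tree has $\lambda^{L-i}$ *leaves*, which are edges of $G$ and form a path between the poles of $K$.

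**Lemma 5.2.** *If the formula is satisfiable, there is a cover with $\lambda^L$ edges.*

**Proof:** Grow a tree from the cell of depth 0, always using the path that has every color exactly once. The tree contains a cell of every address. Its leaves form a path that runs through each of its cells from pole to pole, passing the center if the depth is less than $L$. Apply Lemma 3.5. ■

### 5.3 Unsatisfiable Formulas

Assume now that the formula is unsatisfiable. Give each address of length $j$ the *weight* $\lambda^{L-j}$, for $0\le j\le L$.

**Lemma 5.3.** *The distinct addresses occurring in a tree have total weight at most $16\ln(2L)+2$ times its number of leaves.*

**Proof:** Let the root have depth $i$ and address $\alpha$, and put $M=L-i$. Choose colors $\omega_1,\dots,\omega_M$ independently and uniformly. Let $Z_j$ be the number of cells of the tree with address $\alpha\omega_1\cdots\omega_j$, so that $Z_0=1$.

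The tree has $\lambda^j\Pr[Z_j>0]$ distinct addresses of length $i+j$. Their total weight is $\lambda^{M}\Pr[Z_j>0]$. Since the tree has $\lambda^M$ leaves, it suffices to prove

$$\mathbb E\,\big|\{0\le j\le M: Z_j>0\}\big|\le16\ln(2L)+2. \tag{4}$$

Condition on $\omega_1,\dots,\omega_j$, where $j<M$, and suppose that $Z_j=k$. The $k$ cells counted by $Z_j$ have picked $k$ paths in $H$, and $Z_{j+1}$ is the number of times these paths use the color $\omega_{j+1}$. So Lemma 5.1 applies when $1\le k\le L$. If $k=0$, then $Z_{j+1}=0$.

Let $\tau$ be the first index $j$ at which $Z_j=0$, $Z_j\ge L$, or $j=M$. Up to time $\tau$ the process is a martingale with values in $[0,2L]$. In particular $\mathbb EZ_\tau=1$, and so $\Pr[Z_\tau\ge L]\le1/L$.

Let $h(z)=z\ln(2L/z)$, with $h(0)=0$. This function is continuous and nonnegative on $[0,2L]$, and $h''(z)=-1/z$. Hence, for $1\le k\le L$ and $0\le z\le2k$,

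$$h(z)\le h(k)+h'(k)(z-k)-\frac{(z-k)^2}{4k}.$$

By Lemma 5.1, each step before time $\tau$ decreases $h(Z_j)$ by at least $1/16$ in conditional expectation. Therefore $0\le\mathbb E\,h(Z_\tau)\le h(1)-\mathbb E\tau/16$, which gives $\mathbb E\tau\le16\ln(2L)$.

The set in (4) has at most $\tau+1$ elements if $Z_\tau<L$, and at most $\tau+1+L$ otherwise. Taking expectations proves (4). ■

**Lemma 5.4.** *Every cover $J$ has $|J|\ge \lambda^L\cdot L/(64\ln(2L)+8)$.*

**Proof:** Call a cell *crossed* if $J$ connects its poles within the cell. A simple path that enters the interior of a child, and does not end there, must leave by the other pole. Thus a path in $J$ within a cell, joining its poles or joining its center to a pole, follows a path of $H$ along which all children are crossed.

Fix an address $\alpha$ of length $j<L$. By Lemma 3.5, $J$ connects the center to a pole within some cell of address $\alpha$. The corresponding path of $H$ is an end-to-end path of one copy of $\Gamma$. It has $\lambda/2$ edges, and so at least $\lambda/4$ colors. Hence at least a quarter of the one-letter extensions of $\alpha$ are addresses of crossed cells. Summing over the lengths $1,\dots,L$, the distinct addresses of crossed cells have total weight at least $L\lambda^L/4$.

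For each crossed cell of depth less than $L$, select one $s$–$t$ path of crossed children. Call a crossed cell a *root* if it is not selected by its parent. The selections partition the crossed cells into trees, one for each root. The leaves of these trees are distinct edges of $J$. By Lemma 5.3,

$$L\lambda^L/4\le(16\ln(2L)+2)\,|J|. \qquad ■$$

**Proof of Theorem 3.2:** By Lemmas 5.2 and 5.4, an algorithm with ratio less than $\rho_L=L/(64\ln(2L)+8)$ on these instances decides satisfiability in time $N^{O(L\log L)}$. It remains to choose $L$.

For part 1, take $L$ to be a sufficiently large constant.

For part 2, assume $\epsilon<1$ and take $L=\lceil(\log N)^{1/\epsilon}\rceil$. The running time is quasi-polynomial. By (3), $\log^{1-\epsilon}n=O(L^{1-\epsilon^2}\log L)=o(\rho_L)$.

For part 3, take $L=\lceil\sqrt N\rceil$. The running time is $2^{O(\sqrt N\log^2N)}=2^{o(N)}$. By (3), $\log n=O(L\log^2L)$. Since $z/\log^3z$ is eventually increasing,

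$$\frac{\log n}{(\log\log n)^3}=O\!\left(\frac{L}{\log L}\right)=O(\rho_L).$$

A sufficiently small $c_0$ therefore gives a ratio below $\rho_L$. ■

## 6 Larger Requirements

This section proves Theorem 3.3. We first show that large values let us combine unrelated path requirements into one function.

Let $(V_0,E_0)$ be a graph with edge costs, and let $s_i,t_i$ be new vertices for $1\le i\le D$. For each $i$, let $F_i$ be a nonempty set of auxiliary edges on $V_0\cup\{s_i,t_i\}$. The auxiliary edges serve only to define $f$, and are not edges of $G$. Put $\mu=\max_i|F_i|$.

Obtain $G$ from $(V_0,E_0)$ by adding $2\mu i-1$ parallel edges $s_it_i$ of cost zero for each $i$. The *index* of a set $S$ is the largest $i$ such that $S$ separates $s_i$ from $t_i$. Define

$$f(S)=2\mu i-|\delta_{F_i}(S)|\quad\text{if } S \text{ has index } i,$$

and let $f(S)=0$ if $S$ separates no such pair.

**Lemma 6.1.** *The function $f$ is symmetric, nonnegative, and very weakly two-supermodular, and it has a polynomial-time separation oracle. A vector $0\le x\le 1$ that equals 1 on the added edges is feasible if and only if*

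$$x(\delta_{E_0}(S))+|\delta_{F_i}(S)|\ge1\qquad\text{for all } i \text{ and all } S \text{ with } s_i\in S\subseteq V_0\cup\{s_i\}. \tag{5}$$

**Proof:** Symmetry and nonnegativity are immediate. Let $S$ and $T$ have indices $i\ge j$. The vertices $s_i$ and $t_i$ lie in different corners, and both of these corners have index $i$.

If $i>j$, the values of these two corners sum to at least $4\mu i-2\mu\ge2\mu i+2\mu j\ge f(S)+f(T)$. If $i=j$, the two corners are opposite, and the required inequality follows from (1) applied to $F_i$.

A set of index $i$ is covered by at least $2\mu i-1$ added edges, with equality when it separates no other pair. This gives (5). To separate over the sets of index $i$, contract each pair $\{s_j,t_j\}$ with $j>i$, give the edges of $F_i$ capacity 1, and compute a minimum $s_i$–$t_i$ cut. ■

Thus $J\subseteq E_0$, together with the added edges, is a cover exactly when $J\cup F_i$ contains an $s_i$–$t_i$ path for every $i$.

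**Proof of Theorem 3.3:** For the gap, fix $\ell\ge 2$ and let $p=2^{\ell-1}$. Let $E_0$ be a matching of $\ell p$ edges of cost 1. Partition $E_0$ uniformly at random into $p$ blocks of size $\ell$. A fixed set $J$ with $|J|\le\ell p/2$ contains a block with probability at most $p2^{-\ell}=1/2$.

Take $D=\ell p+1$ independent partitions. By a union bound over $J$, they can be chosen so that every set containing a block of each partition has more than $\ell p/2$ edges. Let $F_i$ string the edges of each block of the $i$th partition into an $s_i$–$t_i$ path, so that $E_0\cup F_i$ consists of $p$ internally disjoint paths.

Every cover then costs more than $\ell p/2$. On the other hand, $x\equiv1/p$ on $E_0$ satisfies (5) and costs $\ell$. Since $n=4\ell p+2$, the gap is at least $p/2=\Omega(n/\log n)$.

For hardness, take the instance of Theorem 2.2. Let $E_0$ be a matching with one edge $e(v,a)$, of cost $\deg(v)$, for each vertex $v$ and each label $a$ of $v$. Call one end of each edge its tail and the other its head. For each constraint $\kappa=(u,v)$, let $F_\kappa$ join

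- $s_\kappa$ to the tail of every $e(u,a)$;
- the head of every $e(u,a)$ to the tail of $e(v,\pi_\kappa(a))$;
- the head of every $e(v,b)$ to $t_\kappa$.

A cover now amounts to a list of labels at each vertex such that every constraint is satisfied by some pair of listed labels. If the formula is satisfiable, there is a cover of cost $2|R|$.

Suppose that a cover with list sizes $l_v$ has cost $2\rho|R|$. Then $l_u+l_v$ averages $2\rho$ over the constraints. Choosing labels at random from the lists satisfies $(u,v)$ with probability at least $1/(l_ul_v)\ge4/(l_u+l_v)^2$. By convexity, some labeling satisfies a $\rho^{-2}$ fraction of the constraints. So $\rho\ge\eta^{-1/2}$ if the formula is unsatisfiable.

Take $\eta=2^{-\log^aN}$ with $a=\lceil1/\epsilon\rceil$. Then $\log n=O(\log^{a+1}N)$, and $\eta^{-1/2}>2^{\log^{1-\epsilon}n}$ for large $N$. ■

For comparison, the gap is at most $32n$ for *every* integer-valued $f$, by standard randomized rounding. Select each edge independently with probability $\min\{1,16n\,x(e)\}$. Suppose a pair still needs $d\ge1$ edges after those of probability 1 are counted. It then receives at least $16nd$ further edges in expectation, and by the Chernoff bound it fails with probability at most $e^{-2n}$. There are $3^n$ pairs, and $3^ne^{-2n}<1/2$. By Markov's inequality, some cover costs at most $32n\,c\cdot x$.

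## 7 Examples and Consequences

Theorem 3.1 already implies that the bound of $1/2$ in Theorem 2.1 cannot be replaced by any positive constant for pliable families. A direct example gives much smaller entries.

**Lemma 7.1.** *For every even $q\ge2$, there is a graph with $q^2$ edges and a symmetric pliable family for which $x\equiv1/q$ is a basic solution of (LP).*

**Proof:** Join $s$ and $t$ by $q$ internally disjoint paths of $q$ edges each. Let $X_0=\{s\}$ and $U_0=V-\{t\}$. For $1\le i\le q$, let $X_i=U_i$ consist of the vertices of the $i$th path at odd distance from $s$. This is a nested system. The cut $\delta(U_i)$ is the edge set of the $i$th path, so $x\equiv1/q$ is feasible.

Every $s$–$t$ cut with one edge from each path is tight. Comparing two such cuts that differ on one path shows that the tight constraints force all edges of a path to have the same value. The tight constraint for $U_i$ then fixes that value at $1/q$. ■

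Finally, recall the *priority Steiner tree* problem. Each edge and each terminal has a level, and each terminal must be connected to a root using only edges whose level is at most its own.

**Corollary 7.2.** *The three hardness statements of Theorem 3.2 hold for priority Steiner tree under the same assumptions, with a possibly smaller constant $c_0$.*

**Proof:** Take the instance of Section 5.2 and give its edges level 0. For each $j<L$, join a new root to the vertices of $G_j$ by edges of level $j$ and cost zero. For each group $g$ of depth $j$, add a terminal of level $j$, joined to $X_g$ by edges of level $j$ and cost zero.

The only new edges of level at most $j$ that meet $U_g$ are those at this terminal. So the terminal reaches the root exactly when the chosen edges connect the center to a pole in some cell of $g$. By Lemma 3.5 the optimum is unchanged, and the new graph has at most $2n+1$ vertices. ■
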